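\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\I}{\tilde{\mathcal{I}}}
\newcommand{\Hbar}{\overline{\mathbb{H}}}
\newcommand{\wc}{\rightsquigarrow}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\define}{\coloneqq}
\newcommand{\limn}{\lim_{n\to\infty}}
\newcommand{\limsupn}{\limsup_{n\to\infty}}
\DeclareMathOperator{\rank}{rank}

\title{\scshape\Large An elementary proof of the optimality of C($\alpha$) tests in non-regular semiparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

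\begin{abstract}
\noindent
This paper gives a short, self-contained proof of the theorems of \citet{Lee24} on local regularity and power bounds in locally asymptotically normal models whose efficient information may be singular. Every bound follows from the inequality $\phi y\le y^+$, applied to a finite combination of likelihood ratios. No limit experiment, representation theorem or Gaussian optimality theorem is used, and separability is not needed. I also show that moment conditions attaining the bounds always exist. Lee's further claim, that the finite sample efficient score always supplies such moment conditions, is false as stated. I give a counterexample and a necessary and sufficient condition, which holds in smooth i.i.d.\ models.
\end{abstract}

\section{Introduction}

A singular efficient information matrix rules out regular estimation, but it leaves room for a theory of optimal testing. \citet{Lee24} develops such a theory under local asymptotic normality (LAN), allowing for dependent data and an infinite dimensional nuisance parameter. Its main result is that tests of the C($\alpha$) type \citep{N59} are locally regular and, for well chosen moment conditions, efficient. This result has three parts: a formula for the limiting power of these tests (his Theorem 1), upper bounds on the power of competing tests (Theorems 2 and 3, Proposition 4), and attainment of the bounds (Corollaries 2 and 3, Theorem 4).\footnote{Numbers refer to the version of December 2024. Theorems 1--4 below are numbered to match.}

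The last two parts have long proofs. For the bounds, Lee constructs a limit experiment and relates it to a Gaussian shift on a quotient space. He then extracts a convergent subnet of power functions, represents the limit by a test \citep{vdV91}, and appeals to optimality theorems for Gaussian shifts \citep{S85}. For attainment he studies weak convergence of conditional expectations of Gaussian processes.

In this paper I work with the original tests and with finitely many parameter values at a time. A weighted sum of rejection probabilities is, up to $o(1)$, the expectation of the test times a weighted sum of likelihood ratios. It is therefore at most the expected positive part of that sum, which converges to an explicit Gaussian integral. Two parameter values give the bound for zero information, three give the bound for unbiased tests, and the origin with a sample from a sphere gives the maximin bound. This proves the bounds in full, and without Lee's separability assumption.

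The third part needs a correction. Lee's Theorem 4 states that the bounds are attained by the score for the parameter of interest, once it has been projected off all nuisance scores at sample size $n$. A Gaussian example shows that this is false under his assumptions. The statement holds exactly when a limit and an infimum can be interchanged, as they can in the smooth i.i.d.\ setting of his applications, and the proof then takes a few lines. His conclusion that the bounds are attainable is nevertheless correct in general: I prove it, with no additional assumption, for a different choice of moment conditions.

The argument draws on two strands of the literature. The first is classical testing theory. The positive part inequality is the sufficiency half of the generalised Neyman--Pearson lemma, and the choice of multipliers in the scalar case is a finite difference version of the usual one for exponential families \citep[Sections 3.6 and 4.2]{LR05}. \citet{EMW15} use bounds of this Lagrangian kind numerically. Averaging power over a sphere is due to \citet{W43}; \citet{JR72} obtain results of this type by contiguity. The second strand is asymptotic efficiency. Lemma \ref{lem:lecam}, and the principle that a finite experiment is governed by the law of its likelihood ratios, are due to Le Cam \citep[see][]{LC86}. Apart from \citet{Lee24}, the closest work is \citet{CHS96}, who argue along a least favourable direction when the nuisance information operator is boundedly invertible. Nearly least favourable submodels are standard for i.i.d.\ data \citep[Section 25.6]{vdV98}, and \citet{LSM25} approximate efficient scores through growing parametric models in that setting. For estimation, \citet{GS24} give a proof of a local minimax bound which likewise avoids convergence of experiments. What I add is the reduction of all of Lee's bounds to one finite inequality, together with the corrected attainment results.

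\section{Locally regular testing}\label{sec:regular}

\subsection{The local setup}

The hypothesis $\theta=\theta_0$ concerns a parameter in $\R^d$. Local perturbations of a fixed null distribution are indexed by $h=(\tau,b)\in H\define\R^d\times B$, where $B$ is a subset of a linear space and $0\in B$. Here $\tau$ perturbs $\theta$ and $b$ perturbs the nuisance parameter, so the local null and alternative are $H_0\define\{0\}\times B$ and $H_1\define H\setminus H_0$. For each $n$, the probability measures $P_{n,h}$ have densities $p_{n,h}$ with respect to a common $\sigma$-finite measure. Put $P_n\define P_{n,0}$ and $\lambda_n(h)\define p_{n,h}/p_{n,0}$. A test is a measurable function with values in $[0,1]$.

I write $Pf$ for $\int f\,\mathrm{d}P$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L_2(P_n)$ or $L_2(P_n)^d$, and $\wc$ for weak convergence under $P_n$. The standard basis of $\R^d$ is $e_1,\dots,e_d$, and $V^\dagger$ is the Moore--Penrose inverse of $V$. Fix $\alpha\in(0,1)$ and let $c_k$ be the $1-\alpha$ quantile of $\chi^2_k$, with $c_0=0$. For $k\ge1$ let
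\[
\beta_k(a)\define \Pr\left(\chi^2_k(a)>c_k\right),\qquad a\ge0 .
\]
This function of the non-centrality $a$ is continuous and increasing, with $\beta_k(0)=\alpha$.

\subsection{Local asymptotic normality}

\begin{assumption}[LAN]\label{ass:LAN}
There are linear maps $\Delta_n$ from the span of $H$ to the mean zero elements of $L_2(P_n)$ such that, for each $h\in H$,
\[
\log\lambda_n(h)=\Delta_nh-\tfrac12\|\Delta_nh\|^2+o_{P_n}(1),
\]
$\Delta_nh\wc\Nor(0,\sigma(h))$ and $\|\Delta_nh\|^2\to\sigma(h)$.
\end{assumption}

This is Lee's Assumption 1, except that $\Delta_n$ need not be bounded. It allows all rejection probabilities to be computed under $P_n$.

\begin{lemma}[Le Cam]\label{lem:lecam}
Under Assumption \ref{ass:LAN}, for each $h\in H$ the sequence $\lambda_n(h)$ is uniformly $P_n$-integrable, and $P_{n,h}\phi_n=P_n[\phi_n\lambda_n(h)]+o(1)$ for any tests $\phi_n$.
\end{lemma}

\subsection{The C($\alpha$) tests}

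Let $\dot\ell_n\define(\Delta_n(e_j,0))_{j\le d}$ be the score for $\theta$. The tests are built from moment conditions $g_n\in L_2(P_n)^d$ and estimators which satisfy Lee's Assumptions 2 and 3.

\begin{assumption}[Joint convergence]\label{ass:joint}
$P_n[g_ng_n']\to V$, $P_n[g_n\dot\ell_n']\to\Sigma_{21}$ and, for each $h=(\tau,b)\in H$,
\[
\begin{pmatrix}\Delta_nh\\ g_n\end{pmatrix}\wc\Nor(0,\Sigma(h)),\qquad
\Sigma(h)\define\begin{bmatrix}\sigma(h)&\tau'\Sigma_{21}'\\ \Sigma_{21}\tau&V\end{bmatrix}.
\]
\end{assumption}

\begin{assumption}[Consistent estimation]\label{ass:est}
The statistics $\hat g_n$, $\hat\Lambda_n$ and $\hat r_n\in\{0,\dots,d\}$ satisfy $\hat g_n=g_n+o_{P_n}(1)$ and $\hat\Lambda_n=V^\dagger+o_{P_n}(1)$. With $P_n$-probability tending to one, $\hat r_n=\rank V$ if $V\ne0$, and $\hat\Lambda_n=0$ if $V=0$.
\end{assumption}

The C($\alpha$) test is $\psi_n\define\ind\{\hat g_n'\hat\Lambda_n\hat g_n>c_{\hat r_n}\}$.

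\begin{theorem}\label{thm:regular}
Let Assumptions \ref{ass:LAN}--\ref{ass:est} hold and put $r\define\rank V$. For each $h=(\tau,b)\in H$,
\[
\limn P_{n,h}\psi_n=\begin{cases}\beta_r\left(\tau'\Sigma_{21}'V^\dagger\Sigma_{21}\tau\right)&\text{if }r\ge1,\\ 0&\text{if }r=0.\end{cases}
\]
\end{theorem}

The limit is free of $b$ and at most $\alpha$ on $H_0$; that is, $\psi_n$ is locally regular and asymptotically of level $\alpha$. The proof of this part is the usual change of measure, as in \citet{Lee24}. The simplification lies in what follows.

\section{Power optimality}\label{sec:power}

Throughout this section $B$ is a linear space. Lee's Assumption 4 requires this and, in addition, separability.

\paragraph{The efficient information matrix}
By polarisation, $\langle h,g\rangle_K\define\lim_nP_n[\Delta_nh\,\Delta_ng]$ exists for all $h,g\in H$. It is a positive semi-definite symmetric bilinear form with $\|h\|_K^2=\sigma(h)$. Linearity of $\Delta_n$ and the Cram\'er--Wold device give
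\begin{equation}\label{eq:fdd}
(\Delta_nh_1,\dots,\Delta_nh_m)'\wc\Nor\left(0,[\langle h_i,h_j\rangle_K]_{i,j}\right),\qquad h_1,\dots,h_m\in H.
\end{equation}
Identify points of $H$ at distance zero and complete, to obtain a Hilbert space $\Hbar$. Let $\Pi$ be the orthogonal projection onto the closure of $H_0$, and define
\[
\tilde e_j\define(e_j,0)-\Pi(e_j,0),\qquad \I\define[\langle\tilde e_i,\tilde e_j\rangle_K]_{i,j\le d}.
\]
This is Lee's efficient information matrix.\footnote{He projects onto the kernel of a continuous map $\pi_1$ on $\Hbar$. By the definition of that map, the norm of $\pi_1h$ is the distance from $h$ to $H_0$ for $h\in H$, and hence by continuity for $h\in\Hbar$. Its kernel is therefore the closure of $H_0$.} For $h=(\tau,b)$ we have $h-\Pi h=\sum_j\tau_j\tilde e_j$, so
\begin{equation}\label{eq:dist}
\tau'\I\tau=\|h-\Pi h\|_K^2=\inf_{h_0\in H_0}\|h-h_0\|_K^2,\qquad \langle h,\tilde e_j\rangle_K=(\I\tau)_j .
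\end{equation}

\paragraph{A finite Neyman--Pearson inequality}
Let $X\sim\Nor(0,I_k)$ and let $q_t(x)\define\exp(t'x-|t|^2/2)$ be the likelihood ratio of $\Nor(t,I_k)$ to $\Nor(0,I_k)$. All the power bounds come from the next lemma.

\begin{lemma}\label{lem:NP}
Let Assumption \ref{ass:LAN} hold. Let $h_0,u_1,\dots,u_m\in H$ and $t_1,\dots,t_m\in\R^k$ be such that $\langle u_i,u_j\rangle_K=t_i't_j$ for all $i,j$. For any real $w_1,\dots,w_m$ and any tests $\phi_n$,
\[
\limsupn\sum_{j=1}^mw_jP_{n,h_0+u_j}\phi_n\le\E\Big(\sum_{j=1}^mw_jq_{t_j}(X)\Big)^+ .
\]
\end{lemma}

In each application the only negative weight falls on $q_0=1$. The function inside the positive part is then convex, which makes the expectation easy to evaluate.

\begin{lemma}\label{lem:convex}
Let $\mu$ be a finite positive measure with compact support in $\R^k$, and suppose that $F\define\int q_t\,\mathrm{d}\mu(t)$ equals a constant $C$ on the sphere $|x|^2=c_k$. Then
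\[
C\alpha+\E(F(X)-C)^+=\int\beta_k(|t|^2)\,\mathrm{d}\mu(t).
\]
\end{lemma}

\subsection{Tests of a scalar parameter}

\begin{theorem}\label{thm:scalar}
Let Assumption \ref{ass:LAN} hold with $d=1$. Let the tests $\phi_n$ satisfy $\limsup_nP_{n,h}\phi_n\le\alpha$ for each $h\in H_0$ and $\liminf_nP_{n,h}\phi_n\ge\alpha$ for each $h\in H_1$. Then, for each $h=(\tau,b)\in H$,
\[
\limsupn P_{n,h}\phi_n\le\beta_1(\I\tau^2)=2-\Phi\big(z-\I^{1/2}\tau\big)-\Phi\big(z+\I^{1/2}\tau\big),
\]
where $\Phi$ is the standard normal distribution function and $z\define\sqrt{c_1}=\Phi^{-1}(1-\alpha/2)$.
\end{theorem}

\subsection{Tests of a multivariate parameter}

\begin{theorem}\label{thm:maximin}
Let Assumption \ref{ass:LAN} hold with $r\define\rank\I\ge1$. Let the tests $\phi_n$ satisfy $\limsup_nP_n\phi_n\le\alpha$. Then, for each $a\ge0$,
\[
\limsupn\ \inf\left\{P_{n,h}\phi_n: h=(\tau,b)\in H,\ \tau'\I\tau\ge a\right\}\le\beta_r(a).
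\]
\end{theorem}

The level is constrained only at $h=0$, so the theorem covers every test sequence which is asymptotically of level $\alpha$ on $H_0$.

\subsection{The degenerate case}

\begin{proposition}\label{prop:degenerate}
Let Assumption \ref{ass:LAN} hold and let $\limsup_nP_{n,h}\phi_n\le\alpha$ for each $h\in H_0$. Then the same inequality holds for each $h=(\tau,b)$ with $\tau'\I\tau=0$. In particular, it holds on all of $H$ if $\I=0$.
\end{proposition}

\subsection{Discussion of the proofs}

The only earlier proof of these bounds in this generality that I know of is Lee's. One could shorten it along textbook lines by passing to finite dimensional submodels \citep[Chapter 15 and Section 25.6]{vdV98}. That route still extracts a subsequence, represents the limiting power function by a test, and then needs the theory of unbiased and maximin tests for a normal mean. Lemma \ref{lem:NP} removes the first two steps, because the test is eliminated before any limit is taken. The third step becomes a choice of weights, checked by the convexity argument of Lemma \ref{lem:convex}. No least favourable direction has to exist in $H$, and the rank of $\I$ enters only as the dimension of the space containing the sphere.

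\subsection{Attaining the power bounds}

Theorem \ref{thm:regular} has the following immediate consequence.

\begin{corollary}\label{cor:attain}
Let Assumptions \ref{ass:LAN}--\ref{ass:est} hold with $\Sigma_{21}'V^\dagger\Sigma_{21}=\I$ and $r\define\rank V=\rank\I\ge1$, as is the case if $\Sigma_{21}=V=\I\ne0$. Then $P_{n,h}\psi_n\to\beta_r(\tau'\I\tau)$ for each $h=(\tau,b)\in H$.
\end{corollary}

Thus $\psi_n$ meets the bounds of Theorems \ref{thm:scalar} and \ref{thm:maximin} pointwise in $h$.\footnote{As in Lee's Corollaries 1 and 3, the convergence is uniform on any compact set on which the power functions are asymptotically equicontinuous. The infimum of the power over such a set then tends to $\beta_r(a)$, where $a$ is the infimum of $\tau'\I\tau$ over the set.} It remains to find $g_n$ with $\Sigma_{21}=V=\I$. Lee's candidate is the efficient score $\tilde\ell_n$, the componentwise projection of $\dot\ell_n$ onto $\{\Delta_n(0,b):b\in B\}^\perp\subset L_2(P_n)$.

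\begin{theorem}\label{thm:effscore}
Let Assumptions \ref{ass:LAN} and \ref{ass:joint} hold with $\|g_n-\tilde\ell_n\|\to0$. Then $\Sigma_{21}=V$ and, for each $\tau\in\R^d$,
\begin{equation}\label{eq:interchange}
\tau'V\tau=\limn\Big[\inf_{b\in B}\|\Delta_n(\tau,b)\|^2\Big]\le\inf_{b\in B}\Big[\limn\|\Delta_n(\tau,b)\|^2\Big]=\tau'\I\tau .
\end{equation}
Hence $\Sigma_{21}=V=\I$ if and only if the limit and the infimum commute for every $\tau$.
\end{theorem}

Lee's Theorem 4 amounts to the assertion that equality always holds in \eqref{eq:interchange}. Section \ref{sec:example} shows that it need not: $\tilde\ell_n$ guards against nuisance directions which change with $n$, whereas $\I$ accounts only for fixed ones. The remedy is to bring in nuisance directions slowly. With $\tilde\ell_n$ replaced by the resulting score $\ell_n^*$, Lee's statement holds with no further hypothesis, and so does its converse.

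\begin{theorem}\label{thm:attain}
Let Assumption \ref{ass:LAN} hold. There are $b_{n,j}\in B$ such that $\ell_n^*\define(\Delta_n(e_j,b_{n,j}))_{j\le d}$ has the following property. A sequence $g_n\in L_2(P_n)^d$ satisfies Assumption \ref{ass:joint} with $\Sigma_{21}=V=\I$ if and only if $\|g_n-\ell_n^*\|\to0$.
\end{theorem}

In particular, $\hat g_n=g_n=\ell_n^*$, $\hat\Lambda_n=\I^\dagger$ and $\hat r_n=\rank\I$ satisfy the conditions of Corollary \ref{cor:attain} whenever $\I\neq0$. Like $\tilde\ell_n$, these quantities depend on the null distribution about which the model is localised. Estimating them as in Assumption \ref{ass:est} remains a model specific task.

\section{The smooth i.i.d.\ case}

Suppose that $W_1,\dots,W_n$ are i.i.d.\ with law $P$ under $P_n$, and that
\begin{equation}\label{eq:iid}
\Delta_nh=\frac1{\sqrt n}\sum_{i=1}^n[Ah](W_i)
\end{equation}
for a linear map $A$ into the mean zero elements of $L_2(P)$. This is the form of $\Delta_n$ in Lee's Section 4 and in his single index and instrumental variables models. Here $\|\Delta_nh\|^2=P(Ah)^2$ does not depend on $n$, so equality holds in \eqref{eq:interchange}. His attainment theorem is therefore valid in this setting.

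\begin{corollary}
Let $B$ be a linear space and let Assumptions \ref{ass:LAN} and \ref{ass:joint} hold with $\Delta_n$ as in \eqref{eq:iid}. If $\|g_n-\tilde\ell_n\|\to0$, then $\Sigma_{21}=V=\I$.
\end{corollary}

\section{A counterexample}\label{sec:example}

Let $d=1$ and let $B$ be the Hilbert space of square summable sequences. Under $P_{n,(\tau,b)}$ the observations $W_0,\dots,W_n$ are independent and normal, with unit variances and means
\[
\E W_0=\tau,\qquad \E W_i=b_i\quad(1\le i<n),\qquad \E W_n=\tau+b_n .
\]
The expansion in Assumption \ref{ass:LAN} holds without remainder for the bounded linear maps
\[
\Delta_n(\tau,b)=\tau(W_0+W_n)+\sum_{i=1}^nb_iW_i .
\]
Under $P_n$ this variable is centred normal. Since $b_n\to0$, its variance satisfies
\[
2\tau^2+2\tau b_n+\sum_{i=1}^nb_i^2\ \to\ 2\tau^2+\sum_{i=1}^\infty b_i^2=\sigma(\tau,b).
\]
So $\Hbar$ is separable, the limiting information operator is boundedly invertible, and $\I=2$.

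The nuisance scores span $W_1,\dots,W_n$, so $\tilde\ell_n=W_0$. Take $\hat g_n=g_n=W_0$ and $\hat\Lambda_n=\hat r_n=1$. The pair $(\Delta_nh,W_0)$ is Gaussian and $P_n[W_0\Delta_nh]=\tau$. Thus Assumptions \ref{ass:joint} and \ref{ass:est} hold, and with them every hypothesis of Lee's Theorem 4. However,
\[
\Sigma_{21}=V=1\ne2=\I .
\]
The test based on $\tilde\ell_n$ has power $\beta_1(\tau^2)$. In contrast, $g_n=W_0+W_n$ satisfies Assumption \ref{ass:joint} with $\Sigma_{21}=V=2$. It yields a locally regular test with limiting power $\beta_1(2\tau^2)$, which is strictly larger for $\tau\ne0$.\footnote{The faulty step in Lee's proof is his Theorem S2, used through Theorem S3. It claims that projections onto closed subspaces $L_n$ converge to the projection onto $L$ whenever each element of $L$ is a limit of elements of $L_n$. This fails for $L=\{0\}$ and $L_n$ a fixed line in the plane.}

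\section{Conclusion}

The power bounds of \citet{Lee24} follow from a Neyman--Pearson inequality for finitely many local parameters, whatever the rank of the efficient information. For a linear local parameter space, LAN alone ensures that moment conditions attaining them exist. The finite sample efficient score is such a choice exactly when no information is lost in \eqref{eq:interchange}. This is automatic in smooth i.i.d.\ models and has to be checked in others.

\appendix
\section{Proofs of the main results}

If $(Z,G)$ is a centred Gaussian vector, with $Z$ scalar, then for measurable $f\ge0$
\begin{equation}\label{eq:tilt}
\E\big[e^{Z-\E Z^2/2}f(G)\big]=\E f\big(G+\E[ZG]\big).
\end{equation}
Indeed, the two sides agree for $f(x)=e^{t'x}$, and a finite moment generating function determines the law.

\begin{proof}[Proof of Lemma \ref{lem:lecam}]
Write $\lambda_n=\lambda_n(h)$. Then $P_n\lambda_n\le1$ and $\lambda_n\wc\lambda\define e^{Z-\sigma(h)/2}$, where $Z\sim\Nor(0,\sigma(h))$, so $\E\lambda=1$. Hence
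\[
\limsupn P_n(\lambda_n-M)^+\le1-\E\min(\lambda,M)\to0\qquad\text{as }M\to\infty .
\]
This gives uniform integrability, and so $P_n\lambda_n\to1$. Finally,
\[
0\le P_{n,h}\phi_n-P_n[\phi_n\lambda_n]\le P_{n,h}(p_{n,0}=0)=1-P_n\lambda_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
If $r=0$, then $P_n(\psi_n=0)\to1$ and Lemma \ref{lem:lecam} gives the claim. Otherwise let $(Z,G)\sim\Nor(0,\Sigma(h))$. The vector $(V^\dagger)^{1/2}G$ is standard normal on the $r$-dimensional range of $V$, so $G'V^\dagger G$ has no atom at $c_r$. Lemma \ref{lem:lecam}, the continuous mapping theorem and \eqref{eq:tilt} give
\[
P_{n,h}\psi_n\to\E\big[e^{Z-\sigma(h)/2}\ind\{G'V^\dagger G>c_r\}\big]
=\Pr\big(|(V^\dagger)^{1/2}(G+\Sigma_{21}\tau)|^2>c_r\big).
\]
As $(V^\dagger)^{1/2}\Sigma_{21}\tau$ lies in the range of $V$, this equals $\beta_r(\tau'\Sigma_{21}'V^\dagger\Sigma_{21}\tau)$.
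\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:NP}]
Put $Y_n\define\sum_jw_j\lambda_n(h_0+u_j)$. By Lemma \ref{lem:lecam}, $Y_n$ is uniformly integrable and
\[
\sum_jw_jP_{n,h_0+u_j}\phi_n=P_n[\phi_nY_n]+o(1)\le P_nY_n^++o(1).
\]
Let $(Z_0,Z_1,\dots,Z_m)$ be the Gaussian limit \eqref{eq:fdd} of $(\Delta_nh_0,\Delta_nu_1,\dots,\Delta_nu_m)$. Then
\begin{align*}
P_nY_n^+&\to\E\Big[e^{Z_0-\sigma(h_0)/2}\Big(\sum_jw_je^{Z_j-\langle h_0,u_j\rangle_K-|t_j|^2/2}\Big)^+\Big]\\
&=\E\Big(\sum_jw_je^{Z_j-|t_j|^2/2}\Big)^+
\end{align*}
by \eqref{eq:tilt}. It remains to note that $(Z_1,\dots,Z_m)$ has the law of $(t_1'X,\dots,t_m'X)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
On each line through the origin, $F-C$ is convex and vanishes at the two points with $|x|^2=c_k$. It is therefore non-positive between them and non-negative beyond them. So $(F-C)^+=(F-C)\ind\{|x|^2>c_k\}$. Take expectations, using $\E[q_t(X)\ind\{|X|^2>c_k\}]=\beta_k(|t|^2)$.
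\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
By Proposition \ref{prop:degenerate}, proved below, we may assume $\I\tau^2>0$. Fix $h_0\in H_0$ and put $u\define h-h_0$ and $s\define\|u\|_K$, which is positive by \eqref{eq:dist}. For $\varepsilon>0$ let
\[
F\define q_s+wq_{-\varepsilon},\qquad w\define e^{(\varepsilon^2-s^2)/2}\,\frac{\sinh(sz)}{\sinh(\varepsilon z)}>0 .
\]
This choice of $w$ makes $F(z)=F(-z)$; call the common value $C>0$. Apply Lemma \ref{lem:NP} to the directions $u,-\varepsilon u/s,0$, with points $s,-\varepsilon,0$ and weights $1,w,-C$. Since $h_0-\varepsilon u/s\in H_1$ and $h_0\in H_0$, the hypotheses on $\phi_n$ and Lemma \ref{lem:convex} give
\[
\limsupn P_{n,h}\phi_n+w\alpha\le C\alpha+\E(F(X)-C)^+=\beta_1(s^2)+w\beta_1(\varepsilon^2).
\]
Let $\varepsilon\downarrow0$. Then $w=O(1/\varepsilon)$, whilst $\beta_1(\varepsilon^2)=2-\Phi(z-\varepsilon)-\Phi(z+\varepsilon)=\alpha+O(\varepsilon^2)$. Hence $\limsup_nP_{n,h}\phi_n\le\beta_1(\|h-h_0\|_K^2)$. Take the infimum over $h_0$ and use \eqref{eq:dist}.
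\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximin}]
Let $\rho$ denote the left hand side and fix $\delta>0$. Choose $\tau_1,\dots,\tau_r\in\R^d$ with $\tau_i'\I\tau_j=\ind\{i=j\}$. Since $\Pi(\tau_i,0)$ lies in the closure of $H_0$, there are $v_i=(\tau_i,b_i)\in H$ with $\sum_i\|\Pi v_i\|_K^2\le\delta$. If $h=(\tau,b)=\sum_ix_iv_i$, then \eqref{eq:dist} and the Cauchy--Schwarz inequality give
\[
\tau'\I\tau=|x|^2\le\|h\|_K^2\le(1+\delta)|x|^2 .
\]
So there is a linear isometry $U$ from $\R^r$ onto the span of the $v_i$, and $U$ maps the sphere $S\define\{t:|t|^2=(1+\delta)a\}$ into $\{(\tau,b):\tau'\I\tau\ge a\}$.

Let $\mu$ be the uniform distribution on $S$. The function $F\define\int q_t\,\mathrm{d}\mu(t)$ depends only on $|x|$, so it equals some $C>0$ on $|x|^2=c_r$. For any $t_1,\dots,t_N\in S$, apply Lemma \ref{lem:NP} with $h_0=0$, weight $1/N$ on each $Ut_j$ and weight $-C$ on $0$. This gives
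\[
\rho\le C\alpha+\E(F_N(X)-C)^+,\qquad F_N\define\frac1N\sum_{j=1}^Nq_{t_j}.
\]
By Lemma \ref{lem:convex}, it follows that $\rho\le\beta_r((1+\delta)a)+\E|F_N(X)-F(X)|$. Average this inequality over $t_1,\dots,t_N$ drawn independently from $\mu$. Given $X$, $F_N(X)$ is then a sample mean with expectation $F(X)$. Since $\E q_t(X)^2=e^{|t|^2}$, the average of the last term is at most $(e^{(1+\delta)a}/N)^{1/2}$. Let $N\to\infty$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degenerate}]
Let $h_0\in H_0$ and $s\define\|h-h_0\|_K$. Lemma \ref{lem:NP}, with directions $h-h_0,0$, points $s,0$ and weights $1,-1$, gives
\[
\limsupn P_{n,h}\phi_n\le\alpha+\E(q_s(X)-1)^+\le\alpha+(e^{s^2}-1)^{1/2}.
\]
By \eqref{eq:dist}, $s$ can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:effscore}]
Since $\tilde\ell_n$ is the residual of $\dot\ell_n$ from the linear space of nuisance scores,
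\[
P_n[\tilde\ell_n\dot\ell_n']=P_n[\tilde\ell_n\tilde\ell_n'],\qquad \|\tau'\tilde\ell_n\|^2=\inf_{b\in B}\|\Delta_n(\tau,b)\|^2 .
\]
The sequences $g_n$ and $\dot\ell_n$ are bounded in $L_2$, so replacing $\tilde\ell_n$ by $g_n$ changes these moments by $o(1)$. Letting $n\to\infty$ gives $\Sigma_{21}=V$ and the first equality in \eqref{eq:interchange}. The inequality holds because the infimum is at most the value at any fixed $b$. The last equality is \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
For each $k\ge1$ choose $v_{k,j}\in\{e_j\}\times B$ with $\sum_j\|v_{k,j}-\tilde e_j\|_K^2<k^{-2}$, and put $Y_{n,k}\define(\Delta_nv_{k,j})_{j\le d}$. For $k\le m$ we have $\lim_n\|Y_{n,m}-Y_{n,k}\|<2/k$. So there are $1=N_1<N_2<\cdots$ such that $\|Y_{n,m}-Y_{n,k}\|\le2/k$ whenever $k\le m$ and $n\ge N_m$. Define $\ell_n^*\define Y_{n,m}$ for $N_m\le n<N_{m+1}$. Then $\|\ell_n^*-Y_{n,k}\|\le2/k$ for $n\ge N_k$. Consequently $\|g_n-\ell_n^*\|\to0$ is equivalent to
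\begin{equation}\label{eq:approx}
\lim_{k\to\infty}\limsupn\|g_n-Y_{n,k}\|=0 .
\end{equation}

Suppose that \eqref{eq:approx} holds and fix $h\in H$. By \eqref{eq:fdd} and the definition of $\langle\cdot,\cdot\rangle_K$, the vector $(\Delta_nh,Y_{n,k})$ converges in law and in second moments to a centred normal vector whose covariance is the Gram matrix of $h,v_{k,1},\dots,v_{k,d}$. As $k\to\infty$ this tends to the Gram matrix of $h,\tilde e_1,\dots,\tilde e_d$, which by \eqref{eq:dist} is $\Sigma(h)$ with $\Sigma_{21}=V=\I$. Replacing $Y_{n,k}$ by $g_n$ changes the characteristic function at $\xi$ by at most $|\xi|\,\|g_n-Y_{n,k}\|$. It changes each second moment by at most $\|g_n-Y_{n,k}\|(\|\Delta_nh\|+\|g_n\|+\|Y_{n,k}\|)$. Letting $n\to\infty$ and then $k\to\infty$ proves Assumption \ref{ass:joint} with $\Sigma_{21}=V=\I$.

Conversely, let Assumption \ref{ass:joint} hold with $\Sigma_{21}=V=\I$. The vector $(\Delta_nh,g_n)$ converges in law, and its mean squared length converges to that of the limit. It is thus uniformly square integrable, and its second moment matrix tends to $\Sigma(h)$. Taking $h=v_{k,j}$,
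\[
\limn\|g_{n,j}-\Delta_nv_{k,j}\|^2=\I_{jj}-2\I_{jj}+\|v_{k,j}\|_K^2 .
\]
This tends to zero as $k\to\infty$, because $\|\tilde e_j\|_K^2=\I_{jj}$. Hence \eqref{eq:approx} holds.
\end{proof}

\end{document}
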